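\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
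\newcommand{\cV}{\mathcal{V}}
\newcommand{\eu}{\mathrm{e}}

\title{Adversarial Robustness in Every Norm\\ without Exact Solutions of the Inner Optimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inner maximization of adversarial training has a closed form for linear models under every norm. For quadratic models it is NP-hard, and for some norms it is NP-hard to approximate within any constant. We show that the linear solution is nevertheless enough. Our predictor is the value of a zero-sum game played on the polar form of a quadratic, and the linearized attack is a rigorous certificate for it. For every efficiently computable norm, every bounded data distribution and every convex Lipschitz loss, we learn in polynomial time a predictor whose robust risk at radius $\epsilon/2$ is at most that of the best norm-bounded quadratic at radius $\epsilon$, up to $\mathcal{O}(1/\sqrt n)$. The factor two is optimal: unless $\mathrm{NP}=\mathrm{RP}$, no certified learner achieves a smaller one for all norms, whatever hypotheses it uses. The best earlier factor for the $\ell_\infty$ norm was $\mathcal{O}(\sqrt{\log d})$. We also obtain the factor $1.62$ for Gaussian graphical models under every norm. Finally, we determine the largest degree that admits a constant factor. It is two for general norms, and four for $2$-convex norms, a family containing $\ell_2$ and $\ell_\infty$.
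\end{abstract}

\section{Introduction}
\label{sec:intro}

A model that is accurate on clean data can fail on slightly perturbed data. Adversarial training \citep{goodfellow,madry} addresses this by minimizing the largest loss over a ball of radius $\epsilon$ around each sample. Every training step then contains an inner maximization problem.

\citet{maurya} propose to solve this problem exactly, one model at a time, and to plug the solution into gradient descent. For linear regression and classification they give a closed form under \emph{every norm}. For Gaussian graphical models, whose loss is quadratic in the input, they give a one-dimensional problem for the Euclidean norm and a semidefinite program for the $\ell_\infty$ norm. The latter is a relaxation, since maximizing a positive definite quadratic over a cube contains Max-Cut. \citet{xie} replaces this inner problem by a surrogate because of its hardness. Thus exact solutions for every norm end with linear models. We ask whether efficient robust learning ends there too.

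We measure the cost of efficiency as \citet{awasthi} do. A learner has \emph{factor} $\alpha$ if it performs as well at radius $\epsilon/\alpha$ as the best model in the class performs at radius $\epsilon$. For quadratic classifiers, the $\ell_\infty$ norm and realizable data in $\R^d$, they obtain $\alpha=\mathcal{O}(\sqrt{\log d})$. They also show that a learner that outputs a quadratic cannot have a constant factor, given the hardness of approximating quadratic programming, and they leave the non-realizable case open. For a general norm, replacing the ball by an ellipsoid gives a factor polynomial in $d$.

We prove that the factor is two for every norm once the learner may output something other than a quadratic. The guarantee holds without realizability, comes with a certificate at each test point, and uses only the closed-form solution for linear models. Among certified learners, two cannot be improved. Table~\ref{tab:results} lists the results.

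\begin{table}[t]
\caption{Radius factors achievable in polynomial time. The algorithms work for every norm in the stated family. In the hardness results, the norm is a member of that family given in the input.}
\label{tab:results}
\centering
{\footnotesize
\begin{tabular}{@{}llp{1.9in}p{2.3in}@{}}
\toprule
Model & Norm & Prior results & Our result\\
\midrule
Quadratic & Any & Polynomial in $d$ & $2$, Theorem~\ref{thm:quad}; optimal for certified learners, Theorem~\ref{thm:two}\\
Quadratic & $\ell_\infty$ & $\mathcal{O}(\sqrt{\log d})$ \citep{awasthi} & $2$, Theorem~\ref{thm:quad}\\
Graphical model & Any & Exact for $\ell_2$, relaxation for $\ell_\infty$ \citep{maurya} & $(1+\sqrt5)/2$, Theorem~\ref{thm:ggm}\\
Cubic & Any & Hard for proper learners \citep{awasthi} & Every constant is NP-hard for all learners, Theorem~\ref{thm:hard}\\
Quartic & $2$-convex & No constant known & $600$, Theorem~\ref{thm:quartic}\\
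Quintic & $2$-convex & Hard for proper learners \citep{awasthi} & Every constant is NP-hard for all learners, Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}}
\end{table}

Several ingredients have a history. Improper learning is known to help robustness statistically \citep{mhs19}, and so is a slack in the radius \citep{ashtiani}. Online learners turn attack oracles into robust learners \citep{awasthi,mhs21}. The dual norm of the input gradient is a familiar first-order approximation to the effect of an attack \citep{goodfellow,simon}, and a bound on the curvature turns such local information into a certificate \citep{singla}. Our certificate needs no curvature bound. Randomized smoothing \citep{cohen} also certifies a transformed model, but it loses a power of $d$ for $\ell_\infty$ attacks \citep{blum}. \citet{lange} learn robust classifiers through polynomial approximation, and avoid maximizing a polynomial over a ball by a different device. Hardness for arbitrary hypotheses was known for specially constructed tasks under cryptographic assumptions \citep{bubeck,degwekar}.

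\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{A model certified by the linear attack:} Each quadratic defines a game whose value is computable by convex programming. The quadratic's value and gradient at one point control the game value on a whole ball.
\item \textbf{The optimal factor for every norm:} This model matches the best quadratic at half the radius, and certifying any larger fraction is NP-hard. A related construction handles the log-likelihood of Gaussian graphical models.
\item \textbf{The optimal degree:} Linear inner problems suffice for degree two, and the semidefinite relaxation of quadratic inner problems suffices for degree four. In both cases the next degree is NP-hard at every constant factor.
\item \textbf{Generalization:} One pass of gradient descent has excess robust risk $\mathcal{O}(1/\sqrt n)$.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

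For a predictor $h:\R^d\to\R$, a loss $l$ and a distribution of pairs $(\bx,y)$, the robust risk at radius $r$ is
\[
\mathcal{R}_r(h)=\E\sup_{\bz\in B(\bx,r)}l(h(\bz),y),\qquad B(\bx,r)=\{\bz:\norm{\bz-\bx}\le r\}.
\]

\paragraph{Notation:} The attack norm is $\norm{\cdot}$ and its dual is $\norm{\cdot}_*$. We write $\bD^\star(\bw)$ for an element of $\epsilon\,\partial\norm{\bw}_*$, so that
\[
\norm{\bD^\star(\bw)}\le\epsilon,\qquad \bw^\intercal\bD^\star(\bw)=\epsilon\norm{\bw}_* .
\]
This is the exact inner solution for linear models in \citet{maurya}. For $\ell_\infty$ it is the fast gradient sign attack. Unless stated otherwise, inputs are scaled so that $\norm{\bx}_2\le1$ and $B(\mathbf 0,\epsilon)$ lies in the Euclidean unit ball.

The norm is given by a description of length $s$ from which it can be evaluated in polynomial time, and it is within a factor $2^{\mathrm{poly}(s)}$ of $\norm{\cdot}_2$. The ellipsoid method then solves each convex program below, including the one for $\bD^\star$, to accuracy $\tau$ in time polynomial in the input size and $\log(1/\tau)$ \citep{gls}. Using feasible $\tau$-optimal points changes our inequalities by $\mathcal{O}(\tau)$. We suppress these errors.

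\begin{definition}[Polar form]
\label{def:polar}
Let $\bar\bx=(\bx,1)$. A polynomial of degree at most $k$ is $g(\bx)=\mathcal A[\bar\bx,\ldots,\bar\bx]$ for a unique symmetric $k$-tensor $\mathcal A$. Let $\norm{g}_F$ be the Frobenius norm of $\mathcal A$. For even $k$, let $G(\bu,\bv)$ be $\mathcal A$ evaluated on $k/2$ copies of $\bar\bu$ and $k/2$ copies of $\bar\bv$.
\end{definition}

The polar form is classical; see \citet{ramshaw}. It is symmetric, $G(\bx,\bx)=g(\bx)$, and for $k=2$,
\begin{equation}
G(\bx,\bv)=g(\bx)+\tfrac12\nabla g(\bx)^\intercal(\bv-\bx). \label{eq:polar}
\end{equation}

\begin{definition}[Robust learner]
\label{def:learner}
A distribution with labels $y\in\{\pm1\}$ is \emph{realizable} in degree $k$ if some $f$ of degree at most $k$ with $\norm{f}_F\le C$ satisfies $yf\ge1$ on $B(\bx,\epsilon)$ almost surely.

An \emph{$\alpha$-learner} receives the norm, $\epsilon,C,\eta,\beta$ and independent samples. It runs in time polynomial in the input size, $C$, $1/\eta$ and $1/\beta$, and outputs a polynomial-time classifier $h$ of any form. If the distribution is realizable, then with probability at least $1-\beta$ the classifier equals $y$ on all of $B(\bx,\epsilon/\alpha)$ for at least a $1-\eta$ fraction of pairs $(\bx,y)$.

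The learner is \emph{certified} if it also outputs a polynomial-time test with two properties. Whatever the training data, the test accepts $(\bx,y)$ only if $h=y$ on $B(\bx,\epsilon/\alpha)$. If the distribution is realizable, then with probability at least $1-\beta$ the test accepts at least a $1-\eta$ fraction of pairs.
\end{definition}

\section{Warm Up}
\label{sec:warmup}

\subsection{The Game Model}

Given a quadratic $g$, a radius $r$ and a possibly perturbed input $\bz$, we predict
\begin{equation}
V_g(\bz)=\max_{\bu\in B(\bz,r)}\ \min_{\bv\in B(\bz,r)}G(\bu,\bv)
=\max_{\bu\in B(\bz,r)}\Big\{G(\bu,\bz)-\frac r2\norm{\nabla g(\bu)}_*\Big\}. \label{eq:game}
\end{equation}
The second form follows from Eq.~\eqref{eq:polar}. Its objective is concave even if $g$ is indefinite, so $V_g$ is computable in polynomial time. The clean input is a feasible move for both players, which gives the following bound.

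\begin{theorem}
\label{thm:game}
For every norm, every quadratic $g$, and all $\bx$ and $\bz\in B(\bx,r)$,
\[
|V_g(\bz)-g(\bx)|\le r\norm{\nabla g(\bx)}_* .
\]
\end{theorem}
\begin{proof}
Choose $\bu=\bx$. Every $\bv\in B(\bz,r)$ has $\norm{\bv-\bx}\le2r$, so Eq.~\eqref{eq:polar} gives $V_g(\bz)\ge g(\bx)-r\norm{\nabla g(\bx)}_*$. The payoff is affine in each argument, so the minimax theorem lets us exchange the maximum and the minimum. Choosing $\bv=\bx$ and using symmetry gives the upper bound.
\end{proof}

\subsection{The Training Algorithm}

To compete with exact adversarial training, a certificate must also succeed whenever a robust model exists. The next definition records what is needed.

\begin{definition}
\label{def:sub}
A \emph{substitute for the inner solution}, of degree $k$ and factor $\alpha$, has three parts: a polynomial-time model $V_g(\bz)$ indexed by polynomials $g$ of degree at most $k$; a polynomial-time routine mapping $(g,\bx)$ to two linear functionals $\Lambda_-,\Lambda_+$ on these polynomials; and a map $f\mapsto f^\circ$ on these polynomials, which need not be efficiently computable. For all $f,g,\bx$ they satisfy:
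\begin{enumerate}
\item[(a)] $\Lambda_-(g)\le V_g(\bz)\le\Lambda_+(g)$ for all $\bz\in B(\bx,\epsilon/\alpha)$;
\item[(b)] $\min_{B(\bx,\epsilon)}f\le\Lambda_\pm(f^\circ)\le\max_{B(\bx,\epsilon)}f$;
\item[(c)] $\norm{f^\circ}_F\le16\norm{f}_F$ and $|\Lambda_\pm(f)|\le26\norm{f}_F$.
\end{enumerate}
\end{definition}

In (b) the functionals are computed from $g$, while $f$ is arbitrary. Algorithm~\ref{alg:main} is a one-pass version of the plug-and-play algorithm of \citet{maurya}, with the substitute in place of the exact solution. It never computes $f^\circ$.

\begin{algorithm}[htb]
\caption{Training with a substitute for the inner solution}
\label{alg:main}
\KwIn{samples $(\bx^{(i)},y^{(i)})$ for $i\le n$, bound $C$, Lipschitz constant $L$}
$g^{(1)}\leftarrow0$\;
\For{$i=1$ to $n$}{
compute $\Lambda_-,\Lambda_+$ from $(g^{(i)},\bx^{(i)})$\;
let $l_i(g)=\max\{l(\Lambda_-(g),y^{(i)}),\ l(\Lambda_+(g),y^{(i)})\}$\;
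take a subgradient step on $l_i$ from $g^{(i)}$ with step size $16C/(26L\sqrt n)$\;
project onto $\{\norm{g}_F\le16C\}$ to obtain $g^{(i+1)}$\;
}
\KwOut{$\hat h=V_{g^{(I)}}$, with $I$ uniform in $\{1,\ldots,n\}$}
\end{algorithm}

\section{Main Results}
\label{sec:main}

\subsection{Quadratic Models}

A robust quadratic can fail the first-order test of Theorem~\ref{thm:game}, because its curvature may be what protects it. The curvature is the same at every point, however, and one additive constant accounts for it.

\begin{theorem}
\label{thm:quad}
Fix any norm and let $r=\epsilon/2$. For every quadratic $f$ there is a constant $c$ such that $g=f+c$ satisfies, for all $\bx$ and all $\bz\in B(\bx,r)$,
\begin{equation}
\min_{B(\bx,\epsilon)}f\ \le\ g(\bx)-r\norm{\nabla g(\bx)}_*\ \le\ V_g(\bz)\ \le\ g(\bx)+r\norm{\nabla g(\bx)}_*\ \le\ \max_{B(\bx,\epsilon)}f. \label{eq:sandwich}
\end{equation}
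Consequently, every norm has a substitute of degree $2$ and factor $2$.
\end{theorem}
\begin{proof}
Let $\bu^\intercal\bA\bu$ be the quadratic part of $f$, and put
\[
M_\pm=\max_{\norm{\bu}\le\epsilon}\pm\bu^\intercal\bA\bu,\qquad c=\frac{M_+-M_-}4 .
\]
Let $\bD=\bD^\star(\nabla f(\bx))$, and let $\bw$ attain $M_-$. Both points $\bx+(-\bD\pm\bw)/2$ lie in $B(\bx,\epsilon)$. The average of $f$ at these points is
\[
f(\bx)-r\norm{\nabla f(\bx)}_*+\frac{\bD^\intercal\bA\bD-M_-}4\ \le\ g(\bx)-r\norm{\nabla g(\bx)}_* .
\]
This proves the first inequality. Replacing $f$ by $-f$ replaces $c$ by $-c$ and proves the last. The middle two are Theorem~\ref{thm:game}.

For the substitute, take $f^\circ=f+c$. Given any quadratic $g$ and any $\bx$, define
\[
\Lambda_\pm(g')=g'(\bx)\pm\tfrac12\nabla g'(\bx)^\intercal\bD^\star(\nabla g(\bx)).
\]
Property (a) is Theorem~\ref{thm:game}. Property (b) follows from Eq.~\eqref{eq:sandwich}, since $|\Lambda_\pm(f^\circ)-f^\circ(\bx)|\le r\norm{\nabla f^\circ(\bx)}_*$. For (c), we have $|c|\le\norm{f}_F/4$. Also $\Lambda_\pm(g')=G'(\bx,\bx\pm\bD^\star)$, whose absolute value is at most $\sqrt{10}\norm{g'}_F$.
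\end{proof}

Computing $c$ is NP-hard, but the learner only has to fit it as part of the intercept. The next theorem shows that the loss of a factor two is forced.

\begin{theorem}
\label{thm:two}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider norms whose unit balls are described by linear programs. For every constant $\alpha<2$, there is no certified $\alpha$-learner for degree $2$. For every constant $\alpha<5/4$, there is no $\alpha$-learner at all.
\end{theorem}

The proof, in Appendix~\ref{app:two}, uses a norm for which the two classes are at distance one if a formula is satisfiable. Otherwise a quadratic separates their neighborhoods of radius almost one. Both classes can be sampled without knowing a satisfying assignment.

\subsection{Learning Gaussian Graphical Models}

Let $\mathcal N_{\bO}$ be the centered Gaussian density with precision matrix $\bO\succ0$. Here the output must be a probability density, so the intercept is no longer free. Let $\varphi=(1+\sqrt5)/2$ and $r=\epsilon/\varphi$, and define
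\begin{equation}
U(\bz)=\min_{\bv\in B(\bz,r)}\big\{\bv^\intercal\bO\bv+2r\norm{\bO\bv}_*\big\},\qquad p_{\bO}(\bz)\propto \eu^{-U(\bz)/2}. \label{eq:density}
\end{equation}
The function $U$ is convex, so $p_{\bO}$ is log-concave. Let $\bv(\bz)$ be the unique minimizer in Eq.~\eqref{eq:density}. We attack a sample $\bx$ with the following random $\bD$.
\begin{itemize}
\item With probability $1/\varphi$, take $\bD=\bD^\star(\bO\bx)$.
\item With the remaining probability $1/\varphi^2$, draw $\bz'\sim p_{\bO}$ and take $\bD=\pm\varphi(\bz'-\bv(\bz'))$ with a uniform sign.
\end{itemize}

\begin{theorem}
\label{thm:ggm}
For every norm, every $\bO\succ0$ and every $\bx\in\R^d$, this attack satisfies $\norm{\bD}\le\epsilon$ and
\[
\sup_{\bz\in B(\bx,\epsilon/\varphi)}-\log p_{\bO}(\bz)\ \le\ \E_{\bD}\big[-\log\mathcal N_{\bO}(\bx+\bD)\big].
\]
Up to an additive error $\tau$ in this inequality, the attack can be sampled in time polynomial in the input size, $\norm{\bO}_F$, $\norm{\bO^{-1}}_F$ and $1/\tau$.
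\end{theorem}

Thus the loss of a Gaussian under an easy attack bounds the loss of $p_{\bO}$ under every attack of radius $\epsilon/\varphi$.

\subsection{Polynomials of Higher Degree}

Call a norm \emph{$2$-convex} if $\norm{\bu}^2=\psi(u_1^2,\ldots,u_d^2)$, where $\psi$ is a norm that is nondecreasing in the absolute value of each coordinate. All $\ell_p$ norms with $2\le p\le\infty$ are $2$-convex. For these norms the quadratic inner problem has a natural semidefinite relaxation \citep{nesterov}, of the kind that \citet{maurya} use for $\ell_\infty$. Letting both players move in that relaxation doubles the degree again.

\begin{theorem}
\label{thm:quartic}
Every $2$-convex norm has a substitute of degree $4$ and factor $600$.
\end{theorem}

The constant has not been optimized. The degrees in Theorems~\ref{thm:quad} and~\ref{thm:quartic} are optimal, even for learners without certificates.

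\begin{theorem}
\label{thm:hard}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $\alpha\ge1$ be any constant. There is no $\alpha$-learner for degree $3$ and norms described by linear programs. There is no $\alpha$-learner for degree $5$ and $2$-convex norms.
\end{theorem}

\section{Implications}
\label{sec:implications}

\subsection{Generalization Bounds}

\begin{theorem}[Regression and classification]
\label{thm:learn}
Suppose there is a substitute of degree $k$ and factor $\alpha$.
\begin{enumerate}
\item[(i)] Let $l(\cdot,y)$ be convex and $L$-Lipschitz on $[-416C,416C]$. For every distribution, Algorithm~\ref{alg:main} satisfies
\[
\E\,\mathcal R_{\epsilon/\alpha}(\hat h)\ \le\ \inf_{\deg f\le k,\ \norm{f}_F\le C}\mathcal R_\epsilon(f)+\frac{416LC}{\sqrt n}.
\]
\item[(ii)] There is a certified $\alpha$-learner for degree $k$. Its time and sample size are polynomial in the input size, $\log C$, $1/\eta$ and $\log(1/\beta)$.
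\end{enumerate}
\end{theorem}

Part (i) covers the logistic loss, the hinge loss, and the squared loss with bounded labels. Part (ii) allows exponentially small margins. Together with Theorems~\ref{thm:quad} and~\ref{thm:two}, it gives our main conclusion.

\begin{corollary}
Assume $\mathrm{NP}\ne\mathrm{RP}$. Quadratic classifiers have a certified $\alpha$-learner for all norms if and only if $\alpha\ge2$.
\end{corollary}

For graphical models we replace $\norm{\bx}_2\le1$ by a moment bound, so that Gaussian data are included.

\begin{theorem}[Graphical models]
\label{thm:ggmlearn}
Suppose $\E\norm{\bx}_2^4\le1$. Let $\mathcal C$ be a nonempty closed convex set of matrices with $\bO\succeq\lambda\mathbf I\succ0$ and $\norm{\bO}_F\le C$, onto which one can project efficiently. For every norm, one pass of projected gradient descent with the attack of Theorem~\ref{thm:ggm} gives $\hat\bO\in\mathcal C$ with
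\[
\E\sup_{\bz\in B(\bx,\epsilon/\varphi)}-\log p_{\hat\bO}(\bz)\ \le\ \inf_{\bO\in\mathcal C}\E\sup_{\bz\in B(\bx,\epsilon)}-\log\mathcal N_{\bO}(\bz)+\frac{C(4+\sqrt d/\lambda)}{\sqrt n}.
\]
\end{theorem}

The set $\mathcal C$ may impose an entry-wise $\ell_1$ bound or a prescribed graph.

\subsection{Two-Layer Neural Networks}

The game also removes the second-order term from certificates for smooth models.

\begin{corollary}
\label{cor:smooth}
Let $f$ be three times continuously differentiable, with $|\nabla^3f[\bu,\bv,\bw]|\le L_3\norm{\bu}\norm{\bv}\norm{\bw}$ everywhere. Let $T_\bz$ be its quadratic Taylor polynomial at $\bz$, and predict $h(\bz)=V_{T_\bz}(\bz)$ using Eq.~\eqref{eq:game}. Then for all $\bz\in B(\bx,r)$,
\[
|h(\bz)-f(\bx)|\le r\norm{\nabla f(\bx)}_*+\tfrac23L_3r^3 .
\]
\end{corollary}

For a network $f(\bx)=\sum_ia_i\sigma(\bw_i^\intercal\bx)$ one can take $L_3=\sup|\sigma'''|\sum_i|a_i|\norm{\bw_i}_*^3$. This corollary certifies a given network. It does not compare with the best robust network.

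\section{Concluding Remarks}

Hardness of the inner problem costs quadratic models a factor two in the certified radius for the worst norm, and no more than that for any norm. Three questions remain open. Without certificates, the optimal factor is only known to lie in $[5/4,2]$. Our lower bounds construct their own norms, so a particular norm such as $\ell_\infty$ may allow a factor below two. Finally, each prediction solves a convex program, and we have not measured its cost in experiments.

\appendix

\section{Proofs of Section~\ref{sec:main}: Main Results}

\subsection{Two Lemmas for the Lower Bounds}

We use the hardness of Label Cover \citep{almss,raz}, in the regular form of \citet{feige}. For every $\theta>0$ there are an integer $R$ and a polynomial-time reduction with the following output on a 3-CNF formula. It produces a bipartite graph on $\mathcal U\cup\cV$, in which all vertices of $\cV$ have the same positive degree, and a map $\pi_{uv}:\mathbb Z_R\to\mathbb Z_R$ for each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\theta$ fraction. Put $N=|\cV|$. By taking disjoint copies we may assume that $N$ exceeds any given constant.

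Let $\cT$ be the set of $\bt\in\R^{\cV\times\mathbb Z_R}$ for which there are probability distributions $p_u$ on $\mathbb Z_R$ with
\begin{equation}
0\le t_{v,b}\le\frac1{\deg v}\sum_{u\sim v}p_u\big(\pi_{uv}^{-1}(b)\big)\qquad\text{for all }v,b. \label{eq:T}
\end{equation}
This polytope is described by a linear program of polynomial size. Its points satisfy $\sum_bt_{v,b}\le1$ for every $v$, and some point has equality for every $v$.

\begin{lemma}
\label{lem:T}
If the formula is satisfiable, $\cT$ contains the indicator of $\{(v,\ell(v)):v\in\cV\}$ for some $\ell$. Otherwise $\sum_v\max_bt_{v,b}\le\theta N$ for all $\bt\in\cT$.
\end{lemma}
\begin{proof}
In the first case let $p_u$ be the point mass at $\ell(u)$ for a satisfying labeling. In the second, label $u$ at random according to $p_u$, and label $v$ by a maximizer of $t_{v,b}$. The expected fraction of satisfied edges is at least $N^{-1}\sum_v\max_bt_{v,b}$.
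\end{proof}

All coordinates, perturbations and coefficients in the reductions are polynomially bounded. Rescaling therefore gives the normalization of Section~\ref{sec:prelim} with polynomial $C$, and we omit it. Call two distributions \emph{close} if they have a coupling in which the distance is at most $1$ with probability at least $0.99$.

\begin{lemma}
\label{lem:select}
Fix $k$, $\alpha$, and a family of norms closed under $(\bx_1,\bx_2)\mapsto\max\{\norm{\bx_1},\norm{\bx_2}'\}$. Suppose a polynomial-time reduction maps each formula to a norm in the family, polynomial-time samplers for distributions $P,Q,Q'$, and a polynomial $F$ of degree at most $k$, such that:
\begin{enumerate}
\item $Q$ and $Q'$ are always close;
\item if the formula is satisfiable, $P$ and $Q$ are close;
\item otherwise, $F\le-1$ within distance $\alpha$ of the support of $P$, and $F\ge1$ within distance $\alpha$ of the support of $Q'$.
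\end{enumerate}
Then an $\alpha$-learner for degree $k$ and this family implies $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}
\begin{proof}
Take two formulas, and use the maximum of their norms on the product space. Let the label be uniform. Draw positive examples from $P_1\times Q_2'$ and negative examples from $Q_1'\times P_2$. Run the learner with $\epsilon=\alpha$ and $\eta=\beta=0.01$. Evaluate its output $h$ at an independent $\bz\sim Q_1\times Q_2$.

Suppose only the first formula is satisfiable. Then $F_2$ realizes the data. With probability at least $0.99$, the classifier is therefore positive on the unit balls around at least $98\%$ of positive examples. The point $\bz$ can be coupled within distance $1$ of a positive example with probability at least $0.98$. Hence $h(\bz)=+1$ with probability at least $0.95$. If only the second formula is satisfiable, then $-F_1$ realizes the data, and $h(\bz)=-1$ with probability at least $0.95$.

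By repetition we can thus select the satisfiable formula, with exponentially small error, whenever exactly one of two is satisfiable. We finish as in \citet{selman}. Fix the variables of a formula one at a time, applying the selector to the two restrictions. A satisfiable formula stays satisfiable with high probability, and the final assignment can be checked.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\label{app:two}

\begin{proof}
\emph{The norm.} Points are pairs $(\bx^1,\bx^2)$ of vectors in $\R^{\cV\times\mathbb Z_R}$. The unit ball consists of those $(\bd^1,\bd^2)$ for which there are numbers $\omega_{v,a,c}\ge0$ with
\[
|\delta^1_{v,a}|\le\sum_c\omega_{v,a,c},\qquad
|\delta^2_{v,c}|\le\sum_a\omega_{v,a,c},\qquad
\Big(\sum_c\omega_{v,c+b,c}\Big)_{v,b}\in\cT .
\]
Thus each $v$ has an $R\times R$ matrix whose row sums bound $\bd^1_v$, whose column sums bound $\bd^2_v$, and whose cyclic diagonal sums are constrained by $\cT$. This set is a symmetric polytope described by a linear program.

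For $a\in\mathbb Z_R^{\cV}$ let $\mathbf e(a)$ be the indicator of $\{(v,a_v):v\in\cV\}$. The polytope contains $(\mathbf e(a),\mathbf 0)$. To see this, choose $\bt\in\cT$ with $\sum_bt_{v,b}=1$ for all $v$, and put $\omega_{v,a_v,a_v-b}=t_{v,b}$, with other entries zero. Likewise it contains $(\mathbf 0,\mathbf e(c))$. It therefore contains every coordinate vector, and it defines a norm.

\emph{The distributions.} With $a,c$ uniform in $\mathbb Z_R^{\cV}$, let $P$, $Q$ and $Q'$ be the laws of
\[
(\mathbf 0,\mathbf e(c)),\qquad(\mathbf e(a),\mathbf 0),\qquad(2\mathbf e(a),\mathbf 0).
\]
By the previous paragraph, $Q$ and $Q'$ are close. If the formula is satisfiable, take $\ell$ from Lemma~\ref{lem:T} and set $a=c+\ell$. Then $a$ is uniform, and $\omega_{v,a_v,c_v}=1$ shows that $\norm{(\mathbf e(a),-\mathbf e(c))}\le1$. So $P$ and $Q$ have a coupling with distance always at most $1$.

\emph{The unsatisfiable case.} Let $F=\norm{\bx^1}_2^2-\norm{\bx^2}_2^2$, and let $\norm{\bd}\le\rho$. Take matrices $\omega$ for $\bd$ with diagonal sums $\bt\in\rho\cT$, and put $\mu_v=\max_bt_{v,b}$. The matrix at $v$ has total mass at most $\rho$ and entries at most $\mu_v$. By Lemma~\ref{lem:T}, $\sum_v\mu_v\le\rho\theta N$.

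Consider the point $(\lambda\mathbf e(a),\mathbf 0)+\bd$ with $\lambda\in\{1,2\}$. Let $s\in[0,\rho]$ be the mass of row $a_v$. The first block at $v$ has squared length at least $(\lambda-s)_+^2$. Each column sum is an entry of row $a_v$ plus a remainder, and the remainders total at most $\rho-s$. Hence
\[
\norm{\bd^2_v}_2^2\le\mu_vs+2\mu_v(\rho-s)+(\rho-s)^2\le(\rho-s)^2+2\rho\mu_v .
\]
If $\rho\le\lambda$, then $(\lambda-s)^2-(\rho-s)^2=(\lambda-\rho)(\lambda+\rho-2s)\ge(\lambda-\rho)^2$. If $\rho\ge\lambda$, then $(\lambda-s)_+^2-(\rho-s)^2$ is nondecreasing in $s\in[0,\rho]$, so it is at least $\lambda^2-\rho^2$. Summing over $v$,
\begin{equation}
\frac1NF\big((\lambda\mathbf e(a),\mathbf 0)+\bd\big)\ \ge\ -2\rho^2\theta+
\begin{cases}(\lambda-\rho)^2,&\rho\le\lambda,\\ \lambda^2-\rho^2,&\rho\ge\lambda.\end{cases} \label{eq:no}
\end{equation}
Exchanging rows and columns, the bound with $\lambda=1$ also holds for $-F$ around the support of $P$.

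\emph{Certified learners.} Let $\alpha<2$ and $\epsilon=\alpha/2<1$, so that the certified radius is $1/2$. Choose $\theta\le(1-\epsilon)^2/4$. Draw negative examples from $P$ and positive examples from $Q$, with equal probability.

If the formula is unsatisfiable, Eq.~\eqref{eq:no} gives $yF\ge(1-\epsilon)^2N/2\ge1$ on every ball of radius $\epsilon$. The learner, run with $\eta=\beta=0.01$, then outputs with probability at least $0.99$ a test that accepts at least $99\%$ of examples. If the formula is satisfiable, the midpoint of each coupled pair is within $1/2$ of a positive and a negative example. A sound test accepts at most one of the two, so it accepts at most $50\%$ of examples. Sampling distinguishes these cases. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

\emph{Arbitrary learners.} It suffices to treat $1\le\alpha<5/4$. In the unsatisfiable case, Eq.~\eqref{eq:no} with $\rho=\alpha$ gives $F/N\le\alpha^2-1+2\alpha^2\theta$ around $P$ and $F/N\ge(2-\alpha)^2-2\alpha^2\theta$ around $Q'$. The gap is $5-4\alpha-4\alpha^2\theta$, which is a positive constant for small $\theta$. Subtract a constant from $F$ and apply Lemma~\ref{lem:select}.
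\end{proof}

\subsection{Proof of Theorem~\ref{thm:ggm}}

\begin{proof}
The bound $\norm{\bD}\le\epsilon$ follows from $\varphi r=\epsilon$. Put $f(\bz)=\bz^\intercal\bO\bz$ and $\bd(\bz)=\bz-\bv(\bz)$. Expanding the square gives
\begin{equation}
f(\bz)=f(\bv(\bz))+2\bd(\bz)^\intercal\bO\bv(\bz)+f(\bd(\bz))\le U(\bz)+f(\bd(\bz)). \label{eq:fU}
\end{equation}
In particular $\eu^{-U/2}$ is integrable. Let $Z=\int\eu^{-f/2}$, $Z'=\int\eu^{-U/2}$ and $M=\E_{\bz'\sim p_{\bO}}f(\bd(\bz'))$. Jensen's inequality and Eq.~\eqref{eq:fU} give
\[
Z/Z'=\E_{p_{\bO}}\eu^{-(f-U)/2}\ge\eu^{-M/2}.
\]
For $\bz\in B(\bx,r)$, the point $\bx$ is feasible in Eq.~\eqref{eq:density}. Therefore
\[
-\log p_{\bO}(\bz)=\tfrac12U(\bz)+\log Z'\le\tfrac12\big(f(\bx)+2r\norm{\bO\bx}_*+M\big)+\log Z .
\]
On the other hand, $\bO\succ0$ and the uniform sign give
\[
\E f(\bx+\bD)\ge f(\bx)+\frac1\varphi\,2\epsilon\norm{\bO\bx}_*+\frac1{\varphi^2}\,\varphi^2M=f(\bx)+2r\norm{\bO\bx}_*+M .
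\]
Since $-\log\mathcal N_{\bO}=f/2+\log Z$, the inequality follows.

For the running time, our normalization gives $f(\bz)-\norm{\bO}_F\le U(\bz)\le f(\bz)+2\norm{\bO\bz}_2$. So all but an exponentially small part of $p_{\bO}$ lies in a cube of polynomial side, on which $U$ has a polynomial Lipschitz constant. A log-concave density on a cube can be sampled to total variation $\tau'$ in time polynomial in the dimension, the side, the Lipschitz constant of its logarithm and $1/\tau'$ \citep{applegate}. This error changes $M$ by at most $\tau'\norm{\bO}_F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quartic}}

Put $\sigma=\epsilon/6$, $\rho=1/100$ and $r=\rho\sigma$. Define
\[
\cW=\big\{\bW\succeq0:\ \norm{(\sqrt{W_{11}},\ldots,\sqrt{W_{dd}})}\le\sigma\big\}.
\]
By $2$-convexity this set is convex and compact, and it contains $\bu\bu^\intercal$ whenever $\norm{\bu}\le\sigma$. A matrix argument of a symmetric tensor fills two slots, by linear extension from $\bu\bu^\intercal$.

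The next lemma is a standard argument from proofs of Grothendieck's inequality; compare \citet{krivine} and \citet{alon}.

\begin{lemma}
\label{lem:round}
Given $\bW\in\cW$, one can compute a matrix $\bX=\E\,\bw\bw^\intercal\in\cW$, where $\norm{\bw}\le\sigma$ always, such that $\eu\bX-\bW\in0.18\,\cW$. Hence, if a symmetric matrix satisfies $|\bA[\bu,\bu]|\le a$ for $\norm{\bu}\le\sigma$, then $|\bA[\bW]|\le10a/3$ on $\cW$.
\end{lemma}
\begin{proof}
Write $W_{ij}=d_id_j\Gamma_{ij}$, where $d_i=\sqrt{W_{ii}}$ and $\bm\Gamma$ is a correlation matrix. Let $\bm\gamma$ be centered Gaussian with covariance $\bm\Gamma$, and put $w_i=d_i\sin\gamma_i$. Then $\norm{\bw}\le\sigma$ and $\eu X_{ij}=d_id_j\sinh\Gamma_{ij}$. By the Schur product theorem, $\eu\bX-\bW\succeq0$. Its diagonal entries are $(\sinh1-1)W_{ii}\le0.18W_{ii}$. Finally, $h=\max_{\cW}|\bA[\bW]|$ satisfies $h\le\eu a+0.18h$, and $\eu/0.82<10/3$.
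\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quartic}]
Write $g(\bv+\bu)=\sum_{j=0}^4g_j(\bv)[\bu,\ldots,\bu]$ with symmetric tensors $g_j(\bv)$, and abbreviate $g_j=g_j(\bx)$. Expanding Definition~\ref{def:polar} gives
\begin{align}
G(\bx,\bx+\bu)&=g_0+\tfrac12g_1[\bu]+\tfrac16g_2[\bu,\bu], \label{eq:G4}\\
g_2(\bx+\bu)[\bW]&=g_2[\bW]+3g_3[\bW,\bu]+6g_4[\bW,\bu,\bu]. \label{eq:H4}
\end{align}

\emph{The model.} A strategy at $\bz$ is a triple $(\ba,\bS,\bW)$ with $\bS\succeq\ba\ba^\intercal$, $\bS\in\rho^2\cW$ and $\bW\in\cW$. The pair $\mu=(\ba,\bS)$ acts on a quadratic polynomial $q$ by $\mu(q)=q(\bz)+q_1(\bz)[\ba]+q_2[\bS]$. The payoff is
\[
\Pi\big((\mu,\bW),(\nu,\bW')\big)=(\mu\otimes\nu)(G)+\tfrac14\,\nu\big(g_2(\cdot)[\bW]\big)+\tfrac14\,\mu\big(g_2(\cdot)[\bW']\big).
\]
This is well defined because $G$ is quadratic in each argument and $g_2(\cdot)$ is quadratic. Let $V_g(\bz)$ be the max-min value. The strategy set is convex and compact, and $\Pi$ is symmetric and affine in each strategy. So $V_g$ is computable by convex programming, and the minimax theorem gives $V_{-g}=-V_g$.

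\emph{The functionals.} Given $(g,\bx)$, compute $h_\pm=\max_{\bW\in\cW}\pm g_2[\bW]\ge0$. Round the two maximizers by Lemma~\ref{lem:round} to $\bX_\pm=\E\,\bw_\pm\bw_\pm^\intercal$. Then
\begin{equation}
\eu\,g_2[\bX_+]\ge h_+-0.18h_-,\qquad \eu\,g_2[\bX_-]\le-h_-+0.18h_+ . \label{eq:X}
\end{equation}
Let $\bu_1$ and $\bu_3$ minimize $g_1[\bu]$ and $g_3[\bX_+,\bu]$, respectively, over $\norm{\bu}\le\sigma$. Let $\bW_4$ minimize $g_4[\bX_+,\bW]$ over $\cW$. With these choices fixed, let $T$ denote the cubic Taylor polynomial at $\bx$ of an arbitrary quartic $g'$, as a function of the displacement. Define five linear functionals of $g'$:
\begin{align*}
\Lambda_0&=T(\mathbf 0)&&=g'_0,\\
\Lambda_1&=\tfrac19\big(8T(\bu_1)+T(-2\bu_1)\big)&&=g'_0+\tfrac23g'_1[\bu_1]+\tfrac43g'_2[\bu_1,\bu_1],\\
\Lambda_2&=\tfrac12\E\big(T(\bw_-)+T(-\bw_-)\big)&&=g'_0+g'_2[\bX_-],\\
\Lambda_3&=\tfrac14\E\big(T(\bu_3+\bw_+)+T(\bu_3-\bw_+)+2T(-\bu_3)\big)&&=g'_0+g'_2[\bu_3,\bu_3]+\tfrac12g'_2[\bX_+]+\tfrac32g'_3[\bX_+,\bu_3],\\
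\Lambda_4&=g'_0+g'_4[\bX_+,\bW_4].
\end{align*}
Let $\Lambda_-$ be the one with the smallest value at $g$. Let $\Lambda_+$ be the output of the same procedure for $-g$.

\emph{Property (a).} Since $V_{-g}=-V_g$, it suffices to prove the lower bound. Put $p=g_0-\Lambda_-(g)$, so that $\Lambda_j(g)\ge g_0-p$ for all $j$. The case $j=0$ gives $p\ge0$. The other four cases, with Eq.~\eqref{eq:X}, give for all $\norm{\bu}\le\sigma$ and $\bW\in\cW$:
\begin{equation}
\begin{aligned}
g_1[\bu]&\ge-\tfrac32p-2h_+,&\qquad h_-&\le\eu p+0.18h_+,\\
3g_3[\bX_+,\bu]&\ge-2p-3h_+,&\qquad g_4[\bX_+,\bW]&\ge-p .
\end{aligned}\label{eq:four}
\end{equation}

Let $\bz\in B(\bx,r)$ and $\bd=\bz-\bx$. The maximizer plays $(-\bd,\bd\bd^\intercal,\bX_+)$, so $\mu$ is evaluation at $\bx$. Consider any reply $(\ba,\bS,\bW')$. Recentered at $\bx$, it acts by $\nu(q)=q(\bx)+q_1(\bx)[\ba']+q_2[\bS']$, where
\[
\ba'=\ba+\bd,\qquad\bS'=\bS-\ba\ba^\intercal+\ba'\ba'^\intercal\succeq\ba'\ba'^\intercal .
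\]
We have $|a'_i|\le\sqrt{S'_{ii}}\le\sqrt{S_{ii}}+|\delta_i|$. Hence $\norm{\ba'}\le2\rho\sigma$ and $\bS'\in4\rho^2\cW$. Eqs.~\eqref{eq:G4}--\eqref{eq:four} now give
\begin{align*}
\Pi&=g_0+\tfrac12g_1[\ba']+\tfrac16g_2[\bS']+\tfrac14\big(g_2[\bX_+]+3g_3[\bX_+,\ba']+6g_4[\bX_+,\bS']\big)+\tfrac14g_2[\bW']\\
&\ge g_0-\rho\big(\tfrac32p+2h_+\big)-\tfrac23\rho^2h_-+\tfrac14\Big(\frac{h_+-0.18h_-}{\eu}-2\rho(2p+3h_+)-24\rho^2p\Big)-\tfrac14h_-\\
&\ge g_0-0.03p+0.05h_+-0.27h_-\\
&\ge g_0-(0.03+0.27\eu)p+(0.05-0.0486)h_+\ \ge\ g_0-p=\Lambda_-(g).
\end{align*}

\emph{Property (b).} The tensor $f_4$ does not depend on the base point. Let $\bu_*$ attain $\kappa=\max_{\norm{\bu}\le\sigma}|f_4[\bu,\bu,\bu,\bu]|$, and define
\[
f^\circ(\bv)=\frac1{16}\sum_{j=-2}^2\binom4{j+2}f(\bv+2j\bu_*).
\]
Its quartic part is again $f_4$. Let $[f_{\min},f_{\max}]$ be the range of $f$ on $B(\bx,\epsilon)$. For $\bv\in B(\bx,2\sigma)$, all five points in the sum lie in $B(\bx,\epsilon)$. The fourth difference of $f$ with step $2\bu_*$ has absolute value $24\cdot16\kappa$, so
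\[
f^\circ(\bv)-f_{\min}\ge\frac1{16}\Big|\sum_{j=-2}^2(-1)^j\binom4{j+2}\big(f(\bv+2j\bu_*)-f_{\min}\big)\Big|=24\kappa .
\]
Likewise $f_{\max}-f^\circ(\bv)\ge24\kappa$. For $\norm{\bu}\le2\sigma$, the cubic Taylor polynomial $T(\bu)$ of $f^\circ$ differs from $f^\circ(\bx+\bu)$ by at most $16\kappa$. It therefore lies in $[f_{\min},f_{\max}]$. So do $\Lambda_0(f^\circ),\ldots,\Lambda_3(f^\circ)$, which are averages of such values.

For $\Lambda_4$, write $\chi(\bu)=f_4[\bu,\bu,\bu,\bu]$. The identity
\[
12f_4[\bw,\bw,\bu,\bu]=\chi(\bu+\bw)+\chi(\bu-\bw)-2\chi(\bu)-2\chi(\bw)
\]
shows that $|f_4[\bX_+,\bu,\bu]|\le3\kappa$ for $\norm{\bu}\le\sigma$. Lemma~\ref{lem:round} gives $|f_4[\bX_+,\bW_4]|\le10\kappa$, which is within the slack of $24\kappa$.

\emph{Property (c).} Translation by a vector of Euclidean length at most $1$ acts on $\bar\bx$ with operator norm at most $2$. Hence $\norm{f^\circ}_F\le16\norm{f}_F$. Evaluation at $\bx+\bu$ has norm $(1+\norm{\bx+\bu}_2^2)^2\le25$ as a functional, and removing the quartic term adds at most $1$. This bounds $\Lambda_0,\ldots,\Lambda_3$. Matrices in $\cW$ have trace at most $1$, so $\Lambda_4$ has norm at most $5$.
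\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
We apply Lemma~\ref{lem:select} with $k=2m+1$, where $m\in\{1,2\}$, and with $Q'=Q$.

\emph{The norm.} Delete the coordinates $(v,b)$ that vanish on all of $\cT$. Give each remaining index $i=(v,b)$ a block of $J=100N$ coordinates, and add one coordinate $0$. The unit ball is
\[
\Big\{\bd:\ |\delta_0|\le1,\ \Big(\sum_{j=1}^J|\delta_{i,j}|^m\Big)_i\in\cT\Big\}.
\]
It is convex because $\cT$ is convex and closed under decreasing coordinates toward zero. For $m=1$ it is described by a linear program. For $m=2$ the norm is $2$-convex, and its square can be evaluated by linear programming.

\emph{The distributions.} Draw a binary vector $\bm\xi$ with independent blocks. In each block, choose a weight uniformly from $\{0,\ldots,J-1\}$ and then a uniform string of that weight. Let $|\bm\xi|$ be the total weight. Listing coordinate $0$ first, let $P$ be the law of $(|\bm\xi|,\bm\xi)$ and $Q$ the law of $(|\bm\xi|-N,\bm\xi)$.

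Suppose the formula is satisfiable, and take $\ell$ from Lemma~\ref{lem:T}. In each block $(v,\ell(v))$, change a uniformly chosen zero to one. This perturbation has norm at most $1$. It maps $(|\bm\xi|,\bm\xi)$ to $(|\bm\xi'|-N,\bm\xi')$, where $\bm\xi'$ is the new vector. Each changed block is still uniform given its weight, which is now uniform on $\{1,\ldots,J\}$. So the laws of $\bm\xi'$ and $\bm\xi$ are within total variation $N/J=0.01$, and $P$ and $Q$ are close.

\emph{The polynomial.} Let $s_1(t)=3t^2-2t^3$ and $s_2(t)=10t^3-15t^4+6t^5$. Both satisfy $s_m(1-t)=1-s_m(t)$. Therefore
\[
|s_m(\xi+\delta)-\xi|\le31\alpha^m|\delta|^{m+1}\qquad\text{for }\xi\in\{0,1\},\ |\delta|\le\alpha .
\]
The polynomial $F(\bx)=\sum_{i,j}s_m(x_{i,j})-x_0-N/2$ equals $-N/2$ on the support of $P$ and $N/2$ on the support of $Q$.

Suppose the formula is unsatisfiable and $\norm{\bd}\le\alpha$. Then $t_i=\alpha^{-m}\sum_j|\delta_{i,j}|^m$ defines a point of $\cT$, and $|\delta_{i,j}|\le\alpha t_i^{1/m}\le\alpha$. By $\sum_bt_{v,b}\le1$, Jensen's inequality and Lemma~\ref{lem:T},
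\[
\sum_{i,j}|\delta_{i,j}|^{m+1}\le\alpha^{m+1}\sum_it_i^{1+1/m}\le\alpha^{m+1}\sum_v\big(\max_bt_{v,b}\big)^{1/m}\le\alpha^{m+1}\theta^{1/m}N .
\]
So $\bd$ changes $F$ by at most $31\alpha^{2m+1}\theta^{1/m}N+\alpha$ at any point of either support. This is at most $N/4$ for small $\theta$ and $N\ge8\alpha$. Lemma~\ref{lem:select} completes the proof.
\end{proof}

For $m=1$, the maximum of $\norm{\bd}_2^2$ over this unit ball is at least $N$ in the satisfiable case and at most $\theta N+1$ otherwise. So the inner problem for graphical models is NP-hard to approximate within any constant for these norms, already with $\bO=\mathbf I$ and $\bx=\mathbf 0$. Theorems~\ref{thm:quad} and~\ref{thm:ggm} still apply to them.

\section{Proofs of Section~\ref{sec:implications}: Implications}

We use the regret bound for projected online gradient descent \citep{zinkevich}. With step size $\gamma$ and convex losses $l_i$, the regret against a feasible point at distance at most $D$ from the start is at most
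\begin{equation}
\frac{D^2}{2\gamma}+\frac\gamma2\sum_{i=1}^n\norm{\nabla_i}_2^2, \label{eq:ogd}
\end{equation}
where $\nabla_i$ is the subgradient used in step $i$. The losses may depend on the iterates.

\subsection{Proof of Theorem~\ref{thm:learn}}

\begin{proof}
(i) Fix $f$ with $\norm{f}_F\le C$. By property (c), $f^\circ$ is feasible, all values $\Lambda_\pm(g)$ lie in $[-416C,416C]$, and $l_i$ is convex and $26L$-Lipschitz on the feasible set. A convex function on an interval is largest at an endpoint, so property (a) gives
\[
\sup_{\bz\in B(\bx^{(i)},\epsilon/\alpha)}l(V_{g^{(i)}}(\bz),y^{(i)})\le l_i(g^{(i)}).
\]
By property (b), both numbers $\Lambda_\pm(f^\circ)$ are values of $f$ on $B(\bx^{(i)},\epsilon)$. Hence $l_i(f^\circ)$ is at most the robust loss of $f$ on sample $i$. Eq.~\eqref{eq:ogd} gives $\sum_il_i(g^{(i)})\le\sum_il_i(f^\circ)+416LC\sqrt n$. Take expectations and divide by $n$, noting that $g^{(i)}$ is independent of sample $i$.

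(ii) For a polynomial $g$, use the classifier $\operatorname{sign}V_g$. Given $(\bx,y)$, let $\Lambda$ be $\Lambda_-$ if $y=+1$ and $\Lambda_+$ otherwise. The test accepts if $y\Lambda(g)\ge1/4$. It is sound by property (a), with room for numerical error.

Let $f$ realize the distribution. By (b) and (c), every $g'$ within distance $1/52$ of $f^\circ$ satisfies $y\Lambda(g')\ge1/2$ almost surely. So a rejected sample gives a hyperplane separating $g$ from this ball. Run the ellipsoid method from the ball of radius $16C+1$. It makes at most $K=\mathcal{O}\big(\binom{d+k}k^2\log(2+C)\big)$ cuts.

Following \citet{angluin}, test each center on $\lceil\eta^{-1}\log((K+1)/\beta)\rceil$ fresh samples. Cut at the first rejection, and stop if there is none. A center whose rejection probability exceeds $\eta$ survives with probability at most $\beta/(K+1)$. A union bound finishes the proof.
\end{proof}

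\subsection{Proof of Theorem~\ref{thm:ggmlearn}}

\begin{proof}
In step $i$, draw the attack $\bD_i$ for the current matrix $\bO^{(i)}$ and sample $\bx^{(i)}$. Take a projected gradient step on the convex loss $l_i(\bO)=-\log\mathcal N_{\bO}(\bx^{(i)}+\bD_i)$. Its gradient is
\[
\tfrac12(\bx^{(i)}+\bD_i)(\bx^{(i)}+\bD_i)^\intercal-\tfrac12\bO^{-1}.
\]
By Minkowski's inequality, the root mean square of its Frobenius norm is at most $H=2+\sqrt d/(2\lambda)$. With $D=2C$ and $\gamma=D/(H\sqrt n)$, Eq.~\eqref{eq:ogd} bounds the expected regret by $2CH\sqrt n$.

By Theorem~\ref{thm:ggm}, $\E\,l_i(\bO^{(i)})$ is at least the expected robust loss of $p_{\bO^{(i)}}$ at radius $\epsilon/\varphi$. For fixed $\bO$, $\E\,l_i(\bO)$ is at most the expected robust loss of $\mathcal N_{\bO}$ at radius $\epsilon$. Output a uniformly chosen iterate.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}

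\begin{proof}
Taylor's theorem gives $|T_\bz(\bx)-f(\bx)|\le L_3r^3/6$ and $\norm{\nabla T_\bz(\bx)-\nabla f(\bx)}_*\le L_3r^2/2$. Apply Theorem~\ref{thm:game} to $T_\bz$ and add these errors.
\end{proof}

\end{document}
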